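# Identifiability of linear dynamic networks with direct feedthrough and correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of dynamic network models is identifiable if its members can be told apart by the second-order properties of the measured signals. For networks in which all nodes are measured, Weerts, Van den Hof and Dankers characterized this property by a rank condition. They assume that all modules contain a delay, or that there are neither algebraic loops nor instantaneous noise correlations, or that the external excitations determine all module feedthrough terms. In the same setting, rank-reduced noise included, we prove that the rank condition stays necessary and sufficient under a strictly weaker assumption, built on a graph property called closedness. We then consider structured model sets, whose only known nonzero entries are excitations acting on single nodes. If the unknown entries are allowed to vanish, we remove the assumption altogether: three graph conditions are necessary and sufficient for identifiability at all models. If some entries are known to be nonzero, we give a necessary and sufficient graph condition for closed sets. Both tests run in polynomial time. Without closedness the second problem is coNP-hard, even for independent disturbances.

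## 1 Introduction

In a dynamic network, measured node signals are linked by transfer functions, called modules, and are driven by known excitations and by unmeasured noise. Before such a network is estimated from data, one has to know whether the data can determine it. For a given set of candidate models this can be asked in three ways:

- (a) Can one particular model be distinguished from all others?
- (b) Is this true for almost every model in the set?
- (c) Is it true for every model in the set?

Question (a) was studied for noise-free networks by Gonçalves and Warnick (2008). Weerts et al. (2018a) introduced network identifiability in the presence of correlated and rank-reduced noise. Their main result, Theorem 2 of that paper, is a rank condition in which the noise sources count as excitations. It assumes one of three restrictions on the direct feedthrough terms, recalled in Section 3. Rank-reduced noise is studied further by Gevers et al. (2019).

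Question (b) concerns generic identifiability, which Hendrickx et al. (2019) characterized by vertex-disjoint paths. Extensions that exploit the noise keep feedthrough restrictions of the same kind (Weerts et al., 2018b; Cheng et al., 2022; Shi et al., 2023, Assumption 4). An algebraic approach is taken by Hansson et al. (2026).

For question (c), Weerts et al. (2018a) require their rank condition at each of infinitely many models. Van Waarde et al. (2020) found a polynomial-time graph test for networks of nonzero modules, using only the response to measured excitations. Shi et al. (2023) give sufficient graph conditions that also use the noise. For static structural equation models without excitations, Drton et al. (2011) answered the question completely.

In this paper we address (a) and (c) when feedthrough terms, algebraic loops and instantaneous noise correlations occur together. All nodes are measured, and the noise may be of reduced rank.

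- Theorem 1 extends the rank condition to *closed* model sets, with arbitrary known entries. It contains the theorem of Weerts et al. (2018a), and it covers groups of correlated disturbances in networks without delays.
- Theorem 2 answers (c) by graph conditions, with no restriction on feedthrough. It applies to *structured* model sets (Definition 6) whose unknown entries may vanish, which is the convention of Weerts et al. (2018a).
- Theorem 3 answers (c) for closed structured sets in which any chosen entries are known to be nonzero. It extends the result of van Waarde et al. (2020) to noise excitation and known delays.
- Theorem 4 shows that this last problem is coNP-hard without closedness.

Sections 2 and 3 describe the networks and model sets. Section 4 treats identifiability at a model, and Section 5 identifiability of a whole set. Examples follow in Section 6, and Section 7 discusses closedness. All proofs are in the Appendix.

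## 2 Dynamic network setting

We adopt the setting of Weerts et al. (2018a). There are $L$ measured node signals $w$, $K$ measured external signals $r$, and a white noise process $e$ of dimension $p$, $0\le p\le L$, with covariance matrix $\Lambda$. They satisfy
$$w=Gw+Rr+He. \tag{1}$$

We write $[n]=\{1,\dots,n\}$ and $A^\infty=\lim_{z\to\infty}A(z)$. Row $i$ and column $j$ of $A$ are $A_{i\star}$ and $A_{\star j}$, and $A^*(z)=A(1/z)^T$. All transfer functions are real rational, and their ranks are taken over $\mathbb R(z)$. Stable means proper with all poles in the open unit disc. The subgraph of a graph $\mathcal G$ induced by a set $S$ is $\mathcal G[S]$.

**Definition 1 (network model).** A model is a quadruple $M=(G,R,H,\Lambda)$ in which

- $G$ is stable with zero diagonal, all principal minors of $I-G^\infty$ are nonzero, and $(I-G)^{-1}$ is stable;
- $R$ is proper;
- $H$ is stable and has a stable left inverse, and its upper $p\times p$ block $H_a$ is monic, i.e. $H_a^\infty=I$;
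- $\Lambda$ is positive definite.

Put $U=[R\ \ H]$ and
$$T=[T_{wr}\ \ T_{we}]=(I-G)^{-1}U,\qquad \Phi=T_{we}\Lambda T_{we}^*.$$
The information available for identification is the pair $(T_{wr},\Phi)$.

## 3 Model sets and identifiability

**Definition 2 (model set).** A model set $\mathcal M$ consists of all models that meet a specification of the following form.

- Each entry of $[G\ R\ H]$ is either *fixed* to a known transfer function or *free*.
- A free diagonal entry of $H_a$ ranges over all monic functions. Every other free entry ranges over all proper functions or over all strictly proper functions. Off the diagonal of $H_a$ only the second option exists.
- A free entry may be declared *solid*, which excludes the zero function.
- $\Lambda$ ranges over a given set of positive definite matrices.

An entry is *direct* if its specification allows a nonzero value at infinity, and *delayed* otherwise. An entry in row $i$ is viewed as leading from the signal of its column to $w_i$. An *algebraic loop* is a directed cycle of direct modules.

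A node $j$ is *excited* if some column of $R$ is entirely fixed and has its only nonzero entry in row $j$. The *covariance graph* $\mathcal C$ is the undirected graph on $[p]$ that joins $k\ne l$ when $\Lambda_{kl}$ is allowed to be nonzero.

**Definition 3 (network identifiability).** Two models are *equivalent* if they have the same $T_{wr}$ and $\Phi$. The set $\mathcal M$ is *identifiable at* $M\in\mathcal M$ if no other model in $\mathcal M$ is equivalent to $M$. It is *globally identifiable* if it is identifiable at all of its models.

Let $\check T_i$ be the submatrix of $T$ formed by the rows $j$ for which $G_{ij}$ is free and the columns $m$ for which $U_{im}$ is fixed. Theorem 2 of Weerts et al. (2018a) states that a set without solid entries is identifiable at $M$ if and only if every $\check T_i$ has full row rank at $M$. (Their additional bound on the number of free entries per row follows from this rank condition.) The theorem assumes that one of the following holds throughout $\mathcal M$:

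- **(H1)** $G^\infty=0$.
- **(H2)** There are no algebraic loops, and $H^\infty\Lambda (H^\infty)^T$ is diagonal.
- **(H3)** For each $i$, the rows of $T_{wr}^\infty$ that belong to the unknown entries of $G^\infty_{i\star}$ are linearly independent on the columns in which $R^\infty_{i\star}$ is known.

Models with the same $T_{wr}$ satisfy $(G-G')T_{wr}=R'-R$. Hence (H3) implies that $T_{wr}$ determines $G^\infty$.

## 4 Conditions for verifying identifiability at a model

### 4.1 Factorizations of the noise spectrum

We start from a form of the uniqueness of spectral factors (Youla, 1961).

**Lemma 1.** *Let $M,M'$ be models and $Y=(I-G')(I-G)^{-1}$. They are equivalent if and only if there is a constant nonsingular matrix $Q$ with*
$$R'=YR,\qquad H'Q=YH,\qquad \Lambda'=Q\Lambda Q^T. \tag{2}$$

The matrix $Q$ mixes the noise sources. Each of (H1)–(H3) serves to force $Q=I$. We instead locate the entries in which $Q$ can differ from $I$, and ask only that the free entries of $H$ absorb them.

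### 4.2 Mixing of noise sources

We use a directed graph $\mathcal D$ on $[p]$. For full-rank noise ($p=L$), it has an arc $k\to l$ exactly when $k$ is unexcited and $G_{lk}$ is direct.

For general $p$, call a node $j$ *transparent* if either $j>p$, or $j\le p$ and $H_{mj}$ is direct for some unexcited node $m>p$ that has an outgoing direct module. Then $\mathcal D$ has an arc $k\to l$, with $k=l$ allowed, if there is a walk along direct entries
$$e_k\to w_{j_1}\to\cdots\to w_{j_n}\to w_l,\qquad n\ge1, \tag{3}$$
in which $j_1,\dots,j_n$ are unexcited and $j_2,\dots,j_n$ are transparent. The first step may be the direct entry $H_{kk}$.

**Definition 4 (mixing set).** A set $S\subseteq[p]$ containing $k$ is a *cluster at $k$* if

1. every node of $S$ has a path to $k$ in $\mathcal D[S]$, and
2. $S$ is connected by the edges of $\mathcal C[S]$ together with the arcs that lie on directed cycles of $\mathcal D[S]$.

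A union of clusters at $k$ is a cluster at $k$, so there is a largest one, say $S$. The *mixing set* $\mathcal S_k$ consists of the nodes that have a walk of positive length to $k$ in $\mathcal D[S]$.

To find the largest cluster, start from $[p]$. Repeatedly discard the nodes that, within the remaining set, have no path to $k$ or are not connected to $k$ in the sense of item 2. No node of a cluster is ever discarded, and at most $p$ rounds are needed. This alternation is borrowed from causal inference; see Tian and Pearl (2002) and, for graphs with cycles, Forré and Mooij (2019). The related decomposition of static linear models is due to Tian (2005); see also Drton (2018).

**Proposition 1.** *If $M,M'\in\mathcal M$ are equivalent, then the matrix $Q$ in (2) satisfies $(Q-I)_{kj}=0$ for all $j\notin\mathcal S_k$.*

### 4.3 The situation of closed model sets

**Definition 5 (closedness).** Row $i$ is *closed* if, for every $k\le p$ such that $H_{ik}$ is not fixed to zero, all entries $H_{ij}$ with $j\in\mathcal S_k$ are free. A model set is closed if all its rows are closed.

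**Theorem 1.** *Let $\mathcal M$ be a model set and $M\in\mathcal M$.*

1. *If $\check T_i$ does not have full row rank at $M$, then some equivalent $M'\in\mathcal M$ has $G'_{i\star}\ne G_{i\star}$.*
2. *If $\check T_i$ has full row rank at $M$ and row $i$ is closed, then every equivalent $M'\in\mathcal M$ has $G'_{i\star}=G_{i\star}$.*
3. *If $\mathcal M$ is closed, then it is identifiable at $M$ if and only if every $\check T_i$ has full row rank at $M$.*

*In checking closedness for 2 and 3, one may disregard every $k$ for which $T_{wr}$ determines $G^\infty_{k\star}$ within $\mathcal M$.*

This contains the theorem of Weerts et al. (2018a). Under (H1), $\mathcal D$ has no arcs. Under (H2), $\Lambda$ is diagonal and the last $L-p$ rows of $H^\infty$ vanish, so $\mathcal C$ has no edges and $\mathcal D$ has no cycles. In both cases all mixing sets are empty. Under (H3), every $k$ may be disregarded.

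The following case needs none of (H1)–(H3).

**Corollary 1.** *Let $p=L$, and let the nodes be partitioned into groups. Suppose that $H_{ij}$ is free within each group, and that $H_{ij}=0$ and $\Lambda_{ij}=0$ between groups. Suppose also that every algebraic loop contains an excited node or lies within one group. Then $\mathcal M$ is closed, so the rank condition is necessary and sufficient at every model.*

Indeed, neither the edges of $\mathcal C$ nor the cycles of $\mathcal D$ leave a group, so no cluster does.

## 5 Network identifiability in case of structured model sets

We now turn to question (c), and replace the rank condition at all models by finite tests.

**Definition 6 (structured model set).** A model set is *structured* if

- every fixed entry of $[G\ R\ H]$ is zero, except that columns of $R$ may be fixed to unit vectors, and
- $\Lambda$ ranges over all positive definite matrices whose off-diagonal support lies in $\mathcal C$.

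The locations of the free entries, their delays, the excited nodes, the noise rank and the graph $\mathcal C$ are arbitrary.

### 5.1 The situation of entries that may vanish

Here no assumption on feedthrough or closedness is needed.

**Theorem 2.** *A structured model set without solid entries is globally identifiable if and only if the following three conditions hold.*

- *(i) Whenever $G_{ij}$ is free and $j$ is unexcited, we have $j\le p$ and $H_{ij}$ is fixed to zero.*
- *(ii) Every algebraic loop contains an excited node.*
- *(iii) There is no node $i\le p$ with a nonempty set $A\subseteq[p]\setminus\{i\}$ of unexcited nodes such that $\mathcal C[A\cup\{i\}]$ is connected and every node of $A$ has a path of direct modules to $i$ within $A\cup\{i\}$.*

*These conditions can be checked in polynomial time. They also characterize global identifiability of every subset of $\mathcal M$ that contains all models of $\mathcal M$ with entries of the form $a+bz^{-1}$.*

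Condition (i) guarantees the rank condition at all models. Conditions (ii) and (iii) exclude the ambiguities that the rank condition cannot detect. The last statement removes, for this class, the requirement that free entries have unbounded order.

Without excitations, and with $p=L$ and all modules direct, (ii) and (iii) are the criterion of Drton et al. (2011) for static models. Our counterexamples for these two conditions adapt theirs. The obstruction in (iii) corresponds to the C-trees of Shpitser and Pearl (2006).

### 5.2 The situation of entries known to be nonzero

Condition (i) is demanding because all modules may vanish simultaneously. Solid entries let a node be excited through other nodes, but cancellations between paths must then be excluded.

Consider the graph whose vertices are the signals $w_j,r_m,e_k$. It has one *edge* for each free entry, except for the diagonal entries of $H_a$. Let $\mathcal P_i$ be the set of signals whose entry in row $i$ is free; it contains $e_i$ if $i\le p$. We identify node $j$ with the vertex $w_j$. For a set $F$ of nodes, put
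$$\hat F=\{w_k:k\in F\}\cup\{e_k:k\in F,\ k\le p\}.$$
Given *levels* $\nu:F\to\{0,1,2,\dots\}$, call a vertex an *exit for level $s$* if it lies in $\mathcal P_i$ or has an edge to a node of $F$ of level less than $s$.

**Definition 7 (blind set).** A nonempty set $F$ of unexcited nodes is *blind for $i$* if levels can be chosen so that the following hold.

- **(B1)** Let $k\in F$. From $w_k$, and from $e_k$ if $k\le p$, an exit for level $\nu(k)$ is reached by a path of zero or more direct edges that enters only nodes of $F$ of level at most $\nu(k)$.
- **(B2)** Every vertex outside $\hat F\cup\mathcal P_i$ that has a solid edge into $F$ has at least two edges into $F$.

**Theorem 3.** *Let $\mathcal M$ be structured, with any choice of solid entries.*

1. *The matrix $\check T_i$ has full row rank at all models if and only if there is no blind set for $i$. This can be decided in polynomial time.*
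2. *If $\mathcal M$ is closed, then it is globally identifiable if and only if no node has a blind set.*

If $p=0$, $R$ is fixed, and all free modules are direct and solid, this solves the transposed form of the problem of van Waarde et al. (2020). Condition (B2) is a zero-forcing condition, related to their graph simplification process and to the zero/nonzero/arbitrary patterns of Jia et al. (2021). The levels in (B1) account for monic noise filters and known delays.

## 6 Illustrative examples

**Example 1 (ring).** Take the ring $1\to2\to3\to4\to1$ of free direct modules that may vanish. Let $p=4$, let $H$ be diagonal, and let $\mathcal C$ have the edges $\{1,3\},\{1,4\},\{2,4\}$. Condition (i) holds, so the rank condition is satisfied at all models, even without excitation.

If node 4 is unexcited, (iii) fails with $i=1$ and $A=\{4\}$. If only node 4 is excited, it fails with $i=4$ and $A=\{1,2,3\}$. If node 4 and another node are excited, the only candidates for $A\cup\{i\}$ are runs of two or three consecutive numbers, and none is connected in $\mathcal C$. The set is therefore globally identifiable exactly when node 4 and at least one other node are excited.

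Here (H1) and (H2) fail, and (H3) requires all four nodes to be excited, as one sees at $G=0$.

**Example 2 (noise as an instrument).** Take the chain $1\to2\to3$ of free direct modules, with $K=0$ and the noise groups $\{1\}$ and $\{2,3\}$ of Corollary 1. Let $\Lambda_{23}$ be unknown. None of (H1)–(H3) holds, but the set is closed.

The only set satisfying (B1) is $F=\{2\}$, for $i=3$. It satisfies (B2) unless $G_{21}$ is solid. So the model set is globally identifiable exactly when $G_{21}$ is known to be nonzero.

**Example 3 (role of the levels).** Let $L=3$, $p=1$ and $K=0$, with solid entries $H_{21},G_{12},G_{31}$ and no other edges. Then $\check T_3=H_{11}+G_{12}H_{21}$. Since $H_{11}$ is monic, this can vanish exactly when both $G_{12}$ and $H_{21}$ are direct.

Correspondingly, for $F=\{1,2\}$ condition (B1) requires $\nu(1)\le\nu(2)\le\nu(1)$. A delay in either entry makes one of these inequalities strict.

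## 7 Discussion on the closedness assumption

Example 1 shows that closedness cannot simply be deleted from Theorem 1. For the model sets of Theorem 2 it is even necessary for global identifiability, since the proof shows that (i)–(iii) make all mixing sets empty.

With solid entries, a polynomial-time test for all structured sets would imply $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *Deciding global identifiability of a structured model set is coNP-hard. This holds already when $K=0$, $p=L$, both $H$ and $\Lambda$ are diagonal, and all free modules are solid, each being specified as direct or delayed.*

The proof combines the known ambiguity of a single static cycle (Drton et al., 2011; Boushehrian et al., 2026) with the encoding of satisfiability by paths that avoid forbidden pairs (Gabow et al., 1976). For static models with correlated errors, hardness of identification from a given covariance matrix was shown by Dörfler et al. (2024).

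## 8 Conclusions

For fully measured networks, the rank condition for identifiability is exact for all closed model sets. For structured sets whose free entries may vanish, global identifiability has a complete graph characterization, whatever the feedthrough terms, the covariance graph and the noise rank. With entries known to be nonzero, it is decidable in polynomial time for closed structured sets and coNP-hard in general.

Two cases are not covered: an exact test at a given model of an arbitrary non-closed set, and graph conditions in the presence of known nonzero modules.

## Appendix

### A Proof of Lemma 1 and two auxiliary lemmas

Write $W=T_{we}$ and $W'=T'_{we}$. Both are stable and have stable left inverses $W^\dagger$ and $W'^\dagger$. Suppose $W\Lambda W^*=W'\Lambda'W'^*$. Then $W$ and $W'$ have the same column space over $\mathbb R(z)$. Hence $W=W'Q$, where $Q=W'^\dagger W$ and $Q^{-1}=W^\dagger W'$ are stable, and $Q\Lambda Q^*=\Lambda'$.

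The matrix $Q$ has no poles in $|z|\ge1$, infinity included. Since $Q=\Lambda'(Q^{-1})^*\Lambda^{-1}$, it has none in $|z|\le1$ either, so it is constant. Finally, $W=W'Q$ means $YH=H'Q$, and $T_{wr}=T'_{wr}$ means $YR=R'$. The converse follows by substitution. ∎

**Lemma A.1.** *Let $B$ be a real square matrix such that all principal minors of $I-B$ are nonzero, and let $x$ be a real row vector. For each $j\in\operatorname{supp}x$ there is a sequence $j=j_1,\dots,j_n$ in $\operatorname{supp}x$, $n\ge 1$, with $B_{j_{t+1}j_t}\ne0$ for $t<n$ and $(x(I-B))_{j_n}\ne0$.*

**Proof.** Let $S$ be the set of $j\in\operatorname{supp}x$ without such a sequence. For $j\in S$ we have $x_j=\sum_l x_lB_{lj}$, and every nonzero term has $l\in S$. Thus $x_S(I-B)_{SS}=0$, which forces $S=\emptyset$. ∎

**Lemma A.2.** *Let $\mathcal M$ be structured. Suppose that proper matrices $G,R,H$ and a matrix $\Lambda$ meet its specification, and that all principal minors of $I-G^\infty$ are nonzero. Then $(G(\rho z),R(\rho z),H(\rho z),\Lambda)\in\mathcal M$ for all large $\rho$.*

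**Proof.** The substitution preserves constant entries, nonzero entries and values at infinity. The matrices $G$, $H$, $(I-G)^{-1}$ and $[H_a^{-1}\ \ 0]$ are proper, and the substitution divides their poles by $\rho$. ∎

### B Proof of Proposition 1

Put $X=Y^\infty-I$ and $\Delta=Q-I$. The definition of $Y$ and the upper $p$ rows of $H'Q=YH$ give
$$X(I-G^\infty)=G^\infty-G'^\infty,\qquad \Delta_{l\star}=X_{l\star}H^\infty\quad(l\le p). \tag{4}$$
From $R'=YR$ we get $X_{\star j}=0$ for every excited node $j$.

**Step 1.** *If $\Delta_{lk}\ne0$, then $\mathcal D$ has a walk of positive length from $k$ to $l$ in which every node $j$ before the last satisfies $\Delta_{lj}\ne0$.*

Apply Lemma A.1 to $X_{l\star}$ and $G^\infty$. By (4), every node of $\operatorname{supp}X_{l\star}$ has a walk of direct modules, of positive length, to $l$. The nodes of this walk before the last lie in $\operatorname{supp}X_{l\star}$.

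In particular, all nodes of this support are unexcited and have an outgoing direct module. For a non-transparent node $j$ it follows that
$$\Delta_{lj}=X_{lj}+\sum_{m>p}X_{lm}H^\infty_{mj}=X_{lj}. \tag{5}$$

If $\Delta_{lk}\neq0$, choose $j_1$ with $X_{lj_1}H^\infty_{j_1k}\ne0$, and take such a walk $j_1,\dots,j_n,l$. Cut it at the non-transparent nodes among $j_2,\dots,j_n$. Each cut node $j$ has $j\le p$ and $H_{jj}$ direct, so each piece gives a walk of the form (3). By (5), each cut node has $\Delta_{lj}\ne0$. This proves Step 1.

**Step 2.** Fix $k$. Let $S$ be the smallest set containing $k$ such that $\Delta_{lj}=0$ whenever $l\in S$ and $j\notin S$. We show that $S$ is a cluster at $k$.

By Step 1, if $l\in S$ and $\Delta_{lj}\ne0$, there is a walk of positive length from $j$ to $l$ in $\mathcal D[S]$. Every element of $S$ is obtained from $k$ by a chain of such nonzero entries. This gives item 1 of Definition 4.

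Order $S$ so that each strongly connected component of $\mathcal D[S]$ is consecutive and arcs between components point forward. Then $Q_{SS}$ is block lower triangular, and $\Lambda'_{SS}=Q_{SS}\Lambda_{SS}Q_{SS}^T$. Let $C,C'$ be the lower triangular Cholesky factors of $\Lambda_{SS},\Lambda'_{SS}$. The matrix $O=C'^{-1}Q_{SS}C$ is orthogonal and block lower triangular, and hence block diagonal.

Partition $S$ into its connected classes in the sense of item 2. Each strongly connected component lies in one class, so $O$ has no nonzero entries between classes. Neither have $\Lambda_{SS}$ and $\Lambda'_{SS}$. By uniqueness, their Cholesky factors are assembled from those of the separate classes. Hence $Q_{SS}=C'OC^{-1}$ has no nonzero entries between classes.

The class of $k$ therefore has the property that defines $S$. By minimality it equals $S$, so $S$ is a cluster. If $\Delta_{kj}\ne0$, Step 1 now gives $j\in\mathcal S_k$. ∎

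### C Proof of Theorem 1

The matrix $\check T_i$ lacks full row rank exactly when there is a rational row vector $d\ne0$ such that
$$d_j=0\ \text{ if $G_{ij}$ is fixed},\qquad (dT)_m=0\ \text{ if $U_{im}$ is fixed}. \tag{6}$$

**Part 1.** Multiply such a $d$ by a scalar function so that $d$ and $dT$ are stable and strictly proper. Put
$$G'=G-\varepsilon I_{\star i}d,\qquad U'=U+\varepsilon I_{\star i}dT,\qquad\Lambda'=\Lambda.$$
Then $(I-G')T=U'$. Fixed entries and values at infinity are unchanged.

For small $\varepsilon\neq0$ the solid entries stay nonzero. Also, if $H^\dagger$ is a stable left inverse of $H$, the small-gain theorem shows that $(I-G')^{-1}$ and $(H^\dagger H')^{-1}H^\dagger$ are stable. So $M'\in\mathcal M$, and it is equivalent to $M$.

**Part 2.** Let $M'\in\mathcal M$ be equivalent to $M$, and put $d=(G-G')_{i\star}$. By (2),
$$dT=(Y-I)_{i\star}U=\big[(R'-R)_{i\star}\quad (H'-H)_{i\star}+H'_{i\star}(Q-I)\big].$$
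The two differences vanish at the fixed entries. By Proposition 1 and closedness, so does $H'_{i\star}(Q-I)$. Thus $d$ satisfies (6), and full row rank gives $d=0$.

If $T_{wr}$ determines $G^\infty_{k\star}$, then (4) gives $(Q-I)_{k\star}=0$. Such an index $k$ contributes nothing and may be disregarded.

**Part 3.** Necessity is Part 1. For sufficiency, Part 2 gives $G'=G$, so $Y=I$, $R'=R$ and $H'Q=H$. Monicity gives $Q=I$, and hence $M'=M$. ∎

### D Proof of Theorem 2

**Sufficiency.** By (i), no unexcited node $m>p$ has an outgoing module. So no node of $[p]$ is transparent, and the arcs of $\mathcal D$ are the direct modules within $[p]$ that leave unexcited nodes.

By (ii), $\mathcal D$ is acyclic. A cluster at $i$ with more than one node is then precisely a set $A\cup\{i\}$ as in (iii). Thus, given (i) and (ii), condition (iii) says that all mixing sets are empty. This shows that the conditions are checkable in polynomial time, and that they make $\mathcal M$ closed.

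It remains to verify the rank condition, for which we use only (i). Suppose $d\ne0$ satisfies (6) at some model. Scale $d$ to be proper with $d^\infty\ne0$, and put $y=d(I-G)^{-1}$ and $x=y^\infty\neq0$. Since $dT=yU$, condition (6) gives $y_j=0$ at all excited nodes.

By Lemma A.1, every node in $\operatorname{supp}x$ has an outgoing free module, so $\operatorname{supp}x\subseteq[p]$ by (i). The same lemma gives a node $j\in\operatorname{supp}x$ with $d_j^\infty\ne0$. Then $G_{ij}$ is free, so $H_{ij}$ is fixed by (i). Now (6) and monicity give $0=(yH)_j^\infty=x_j$, a contradiction. Theorem 1 yields global identifiability.

**Necessity.** Let $M_0$ be the model with $G=0$, $H=[I\ \ 0]^T$, $\Lambda=I$ and all free entries of $R$ equal to zero. Entries not mentioned below are those of $M_0$.

*Condition (i).* Suppose it fails for $G_{ij}$. Put $G'_{ij}=z^{-1}$, and put $H'_{ij}=-z^{-1}$ if $j\le p$. This model lies in $\mathcal M$ and has the same $T$ and $\Lambda$ as $M_0$.

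*Condition (ii).* Suppose (i) holds and (ii) fails. Take a simple algebraic loop without excited nodes; by (i) it lies in $[p]$. Let $P$ be its cyclic permutation matrix. On the nodes of the loop take
$$(G,\Lambda)=(2P,\ I),\qquad (G',\Lambda')=(\tfrac12P,\ \tfrac14I). \tag{7}$$
If the loop has length $n$, the principal minors of $I-G$ and $I-G'$ are $1$ or $1-2^{\pm n}$. So both choices give models. On the loop both have
$$(I-G)^T\Lambda^{-1}(I-G)=5I-2(P+P^T),$$
and no excitation enters it. They are therefore equivalent.

*Condition (iii).* Suppose it fails for $i$ and $A$. For $k\in A$, let $\pi(k)$ be the successor of $k$ on a shortest path of direct modules to $i$ within $A\cup\{i\}$. Put $G_{\pi(k)k}=1$ whenever $\pi(k)\ne i$. Let $G'$ be $G$ with the additional entries $G'_{ik}=-1$ for $\pi(k)=i$. Both matrices have acyclic support.

Let $a$ be the indicator row vector of $A$. Then $Y=I+I_{\star i}a$. Hence $YR=R$ and $YH=HQ$, where $Q$ is the upper left $p\times p$ block of $Y$.

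Let $\Lambda_{AA}$ be the Laplacian matrix of $\mathcal C[A\cup\{i\}]$ with row and column $i$ deleted. It is positive definite because that graph is connected. Its column $k$ sums to $1$ if $k$ is adjacent to $i$, and to $0$ otherwise. Hence $\Lambda'=Q\Lambda Q^T$ also has its off-diagonal support in $\mathcal C$. By Lemma 1 the two distinct models are equivalent.

All counterexamples have entries of the form $a+bz^{-1}$ with real constants, and sufficiency passes to subsets. This proves the last statement. ∎

### E Proof of Theorem 3

Part 2 follows from Part 1 and Theorem 1. For Part 1, put $\Psi=[G-I\ \ R\ \ H]$, with columns indexed by the signals. Substituting $d=y(I-G)$ in (6) shows that $\check T_i$ lacks full row rank exactly when some rational row vector $y\ne0$ satisfies
$$(y\Psi)_u=0\qquad\text{for all }u\notin\mathcal P_i. \tag{8}$$

**Loss of rank gives a blind set.** Scale $y$ to be proper. Let $F=\operatorname{supp}y$, and let $\nu(k)$ be the relative degree of $y_k$. The unit columns of $R$ show that $F$ contains no excited node. If a vertex $u$ violated (B2), the sum $(y\Psi)_u$ would have exactly one nonzero term. So (B2) holds.

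Fix a level $s$, and let $F_s$ be the set of nodes of that level. Put $x_k=(z^sy_k)^\infty\ne0$ for $k\in F_s$, and $B=G^\infty_{F_sF_s}$. If $k\in F_s$ and $w_k$ is not an exit for level $s$, multiply (8) for $u=w_k$ by $z^s$ and let $z\to\infty$. This gives $(x(I-B))_k=0$. Lemma A.1 now yields (B1) for all $w_k$ with $k\in F_s$.

Next let $k\in F_s$ with $k\le p$, and suppose $e_k$ is not an exit for level $s$. The same limit for $u=e_k$ gives
$$x_k+\sum_{l\in F_s\setminus\{k\}}x_lH^\infty_{lk}=0.$$
So $e_k$ has a direct edge to some $l\in F_s$, and we continue along the path from $w_l$. This proves (B1).

**A blind set gives loss of rank.** Put $y_k=z^{-\nu(k)}$ on $F$ and $y_k=0$ elsewhere. We mark at most one edge leaving each vertex $u\notin\mathcal P_i$.

- Let $u\in\hat F$ be $w_k$ or $e_k$. If it has an edge to a node of $F$ of level less than $\nu(k)$, mark such an edge. Otherwise mark the first edge of a shortest path as in (B1). That edge is direct and ends at level $\nu(k)$.
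- If $u\notin\hat F$ has at least two edges into $F$, mark one of them.
- If $u\notin\hat F$ has exactly one edge into $F$, give that edge the value $0$. By (B2) it is not solid.

The marked modules between nodes of equal level form no cycle, because the length of the shortest path to an exit decreases along them.

Fix an integer $n>\max\nu$. Put $H_{kk}=1$, and give all remaining unmarked edges the value $z^{-n}$. Give the marked edge from $u$ to node $m$ the value
$$\Psi_{mu}=-z^{\nu(m)}\Big(c_u+z^{-n}\sum_l z^{-\nu(l)}\Big).$$
The sum runs over the other nodes $l\in F$ to which $u$ has an edge. Here $c_u=-z^{-\nu(k)}$ for $u=w_k\in\hat F$, $c_u=z^{-\nu(k)}$ for $u=e_k\in\hat F$, and $c_u=0$ otherwise. With these values (8) holds.

For $u\in\hat F$ the marked entry is nonzero and has relative degree $\nu(k)-\nu(m)\ge0$. This degree is positive if the edge is delayed. For $u\notin\hat F$ the sum is nonempty and has positive coefficients, so the marked entry is nonzero and strictly proper. Thus the specification of $\mathcal M$ is met.

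The support of $G^\infty$ is acyclic, so all principal minors of $I-G^\infty$ equal $1$. Lemma A.2 gives a model of $\mathcal M$ at which $y(\rho z)$ satisfies (8).

**Algorithm.** Start with $F$ equal to the set of unexcited nodes and $\nu=0$. Apply the following steps as long as one is possible.

- If $k\in F$ violates (B1), increase $\nu(k)$ by one, and delete $k$ if $\nu(k)$ reaches $L$.
- If a vertex violates (B2), delete its only out-neighbour in $F$.

There are at most $L^2$ steps, each requiring only reachability tests. If the final $F$ is nonempty, it is blind.

Conversely, let $F^\circ$ be blind with levels $\nu^\circ$. Only the order of the levels matters, so we may assume $\nu^\circ\le L-1$. We claim that $F^\circ\subseteq F$, and $\nu\le\nu^\circ$ on $F^\circ$, throughout the algorithm.

If $k\in F^\circ$ and $\nu(k)=\nu^\circ(k)$, the paths that verify (B1) for $k$ in $(F^\circ,\nu^\circ)$ also verify it in $(F,\nu)$. So the first step preserves the claim. If the second step deleted a node of $F^\circ$, the same vertex would violate (B2) for $F^\circ$. Hence the claim holds, and the final $F$ is nonempty. ∎

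### F Proof of Theorem 4

From a 3-CNF formula with $m\ge2$ clauses we construct, in polynomial time, a model set that is globally identifiable exactly when the formula is unsatisfiable.

**Construction.** Take *junction* nodes $c_1,\dots,c_m$, and put $c_{m+1}=c_1$. Take one *crossing* node for each pair of contradictory literal occurrences.

For each occurrence in clause $t$, form a *route* from $c_t$ to $c_{t+1}$ that passes once through each of its crossings, in any order. Insert a new *link* node between any two consecutive nodes of each route. The arcs of the routes are the direct modules. They form a bipartite graph without 2-cycles, in which every link has one incoming and one outgoing arc.

Add the following delayed modules.

- For each junction or crossing $v$, add a module from every link entering $v$ to every link leaving $v$.
- For each crossing $v$, and each entering link $a$ and leaving link $b$ on different routes, add a new *guard* node with modules to $a$, $v$ and $b$.

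All these modules are free and solid. We take $K=0$, $p=L$, and $H$ and $\Lambda$ diagonal.

Call a simple cycle of direct modules *consistent* if it never changes route at a crossing. Such a cycle selects one occurrence from each clause, with no two sharing a crossing. Conversely, each such selection gives a consistent cycle. So a consistent cycle exists exactly when the formula is satisfiable.

On a cycle, write $v^-$ and $v^+$ for the predecessor and successor of $v$. Let $\mathcal N_u$ consist of $u$ and all its out-neighbours. For a model, put $N=H^{-1}(I-G)$ and $B=G^\infty$. Column $u$ of $N$ has support exactly $\mathcal N_u$, and $N^\infty=I-B$. By Lemma 1, equivalence means
$$N'=QN,\qquad\Lambda'=Q\Lambda Q^T,\qquad\text{where }Q=(I-B')(I-B)^{-1}. \tag{9}$$

**A consistent cycle gives two equivalent models.** Let $\gamma$ be consistent. For every $u$, each node of $\mathcal N_u\cap\gamma$ has a neighbour on $\gamma$ that lies in $\mathcal N_u$.

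To see this, note that $\mathcal N_u$ contains exactly one junction or crossing $v$, and that its links are incident to $v$. If $v\notin\gamma$, the intersection is empty. If $v\in\gamma$, it lies in $\{v^-,v,v^+\}$ and contains $v$. It also contains $v^+$ when $u$ is not a guard, and it contains $v^-$ or $v^+$ when $u$ is a guard, by consistency.

Let $J$ be the 0–1 matrix whose column $u$ is the indicator of
$$(\mathcal N_u\setminus\gamma)\ \cup\ \{v\in\gamma:\ v,v^+\in\mathcal N_u\}.$$
Choose $(B,\Lambda)$ and $(B',\Lambda')$ as in (7) on $\gamma$, with zero gains and unit variances elsewhere. Column $u$ of both $(I-B)J$ and $(I-B')J$ then has support exactly $\mathcal N_u$. Put
$$N=(I-B)(I+z^{-1}J),\qquad N'=(I-B')(I+z^{-1}J).$$
Let $H$ be the inverse of the diagonal part of $N$, let $G=I-HN$, and define $H',G'$ likewise. Then (9) holds and $B\ne B'$. Lemma A.2, with a common $\rho$, gives two distinct equivalent models.

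**Two equivalent models give a consistent cycle.** Let $M\ne M'$ be equivalent, with noise variances $\lambda_v$ and $\lambda'_v$. By (9) they share the matrix $\Omega=(I-B)^T\Lambda^{-1}(I-B)$. For a direct module $u\to v$, and for distinct links $a,b$ entering $v$, the shape of the graph gives
$$B_{vu}=-\lambda_v\Omega_{uv},\qquad \Omega_{ab}=\lambda_v\Omega_{av}\Omega_{bv},\qquad \Omega_{uu}=\frac1{\lambda_u}+\sum_{v:\,u\to v\text{ direct}}\lambda_v\Omega_{uv}^2. \tag{10}$$
The last identity holds for every node $u$, and all three hold for $M'$ as well.

Let $V=\{v:\lambda_v\ne\lambda'_v\}$. This set is nonempty, since otherwise $B=B'$, $Q=I$ and $M=M'$. By the first identity, $B$ and $B'$ have the same support. By the second, each row $v\in V$ has at most one nonzero entry. By the third, for each $u\in V$ there is a $v\in V$ with $B_{vu}\ne0$.

So $V$ contains a simple cycle $\gamma$ of nonzero entries. For $v\in\gamma$, the entries $B_{vv^-}$ and $B'_{vv^-}$ are distinct, and they are the only nonzero entries of their rows.

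Suppose $\gamma$ changes route at a crossing $v$. Let $g$ be the guard attached to the other two links at $v$. Then $v\in\mathcal N_g$ and $v^-,v^+\notin\mathcal N_g$. Let $x$ be column $g$ of $(I-B)^{-1}N=(I-B')^{-1}N'$. For $u\in\{v^-,v^+\}$ we have $N_{ug}=N'_{ug}=0$, that is,
$$x_u=B_{uu^-}x_{u^-}=B'_{uu^-}x_{u^-}.$$
Hence $x_u=x_{u^-}=0$. In particular $x_{v^-}=x_v=0$, so $N_{vg}=0$. This contradicts $v\in\mathcal N_g$, and therefore $\gamma$ is consistent. ∎
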